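# SHARP WORST-CASE STABILITY OF BROWNIAN BRIDGES OVER CLASSES OF SETS OF VC DIMENSION $v\ge2$

Claude

*Autonomous unpublished manuscript*

Suppose that two probability measures agree to within $\delta\le1$ on the members of a countable class of sets of VC dimension at most $v$, where $v\ge2$, and on their pairwise intersections. It is shown that their Brownian bridges can be coupled at expected uniform distance $O(\sqrt v\,\delta^{1/(v+2)})$, and that for each $v$ there is a class for which this is optimal, up to an absolute constant, for all $\delta$. If only jointly Gaussian couplings are allowed, the worst-case order is $\sqrt{v+\log(1/\delta)}\,\delta^{1/(v+2)}$. These results determine the worst-case modulus in the continuity property behind the Giné–Zinn central limit theorem for triangular arrays.

## 1. Introduction, notation and definitions

Consider a class $\mathscr F$ of measurable functions from a measurable space $(S,\mathscr S)$ into $[-1,1]$. Write $G_P$ for the $P$-Brownian bridge indexed by $\mathscr F$, and $\nu_n^P$ for the normalized empirical process of $n$ independent observations from $P$. Giné and Zinn [11] showed, under measurability, that $\nu_n^P$ converges to $G_P$ uniformly in $P$ whenever $\mathscr F$ is uniformly pregaussian. The form of their theorem intended for resampling is [11], Corollary 2.7: if $\|R_n-R_0\|_{\mathscr G}\to0$, where
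$$\mathscr G=\{f,\ f^2,\ f-g,\ (f-g)^2:\ f,g\in\mathscr F\},$$
then $\nu_n^{R_n}$ converges in law to $G_{R_0}$. This rests on the continuity of $P\mapsto\mathscr L(G_P)$ for $\|\cdot\|_{\mathscr G}$. We determine how far that continuity can be made quantitative.

For classes of sets of VC dimension at most $v$, $v\ge2$, the worst modulus of continuity is $\sqrt v\,\delta^{1/(v+2)}$, up to absolute constants (Theorem 2.5). Although both processes are Gaussian, jointly Gaussian couplings miss this order by a factor that is unbounded as $\delta\to0$.

The underlying finite dimensional problem is to compare two centered Gaussian vectors in $\mathbb R^N$ whose covariances differ entrywise by at most $\delta$. Lemma 2.2 of [11] bounds their bounded Lipschitz distance by $c(N)\delta^{1/4}$, with no claim of optimality. The best general bound that we know in the literature comes from coupling through the square roots of the covariance matrices (see, e.g., [5]). It is $C(\delta N\log 2N)^{1/2}$ in the sup norm, and it leads to the exponent $1/(2v+2)$ for VC classes. We show that the true order is $\delta^{1/2}N^{1/4}$ (Corollary 2.3). If only the maxima of the two vectors are compared, the dependence on $N$ is logarithmic ([7], [8]), but those results do not compare the laws of the vectors. For the squared Euclidean norm, a Gaussian coupling is optimal [15]. Couplings for particular resampling schemes over VC-type classes are obtained in [6].

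Our upper bound borrows from discrepancy theory, where a similar logarithm was removed by Spencer [17] and, for classes with polynomial shatter function, by Matoušek [14]. The idea of a Gaussian walk that slows down its largest coordinates comes from Bansal [1] and Lovett and Meka [13], and the control of such a walk by a barrier potential from [2] and [16]. Here the walk must also keep two prescribed Gaussian marginals. Martingale constructions of couplings appear in [10], and Fourier methods were used for lower bounds on couplings by Beck [3].

For processes $X,Y$ on a countable set $T$, let
$$W(X,Y)=\inf E\sup_{t\in T}|X(t)-Y(t)|,$$
the infimum being over all couplings. Let $W_g(X,Y)$ be the infimum over jointly Gaussian couplings. As in [11], $d_{BL}(X,Y)$ is the supremum of $|EH(X)-EH(Y)|$ over functions $H$ that are bounded by 1 and 1-Lipschitz for the sup norm. Thus $d_{BL}\le2\wedge W$ and $W\le W_g$. For finite $T$, the Kantorovich–Rubinstein theorem ([9], Theorem 11.8.2) gives
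$$d_{BL}(X,Y)=\inf E\big(2\wedge\|X-Y\|_\infty\big).\tag{1.1}$$
None of these quantities increases when $T$ is replaced by a subset.

**1.1. Definition.** For $\delta>0$,
$$\omega_{\mathscr F}(\delta)=\sup\{W(G_P,G_Q):\ \|P-Q\|_{\mathscr G}\le\delta\}.$$
The moduli $\omega^{BL}_{\mathscr F}$ and $\omega^g_{\mathscr F}$ are defined in the same way from $d_{BL}$ and $W_g$.

Since $2fg=f^2+g^2-(f-g)^2$, the covariances of $G_P$ and $G_Q$ differ by at most $4\|P-Q\|_{\mathscr G}$. We identify sets with their indicators. If $P$ and $Q$ coincide on a class of sets $\mathscr C$, then
$$\|P-Q\|_{\mathscr G}=2\sup_{A,A'\in\mathscr C}|(P-Q)(A\cap A')|.\tag{1.2}$$

Let $N(\varepsilon,T,\rho)$ be the least number of closed $\rho$-balls of radius $\varepsilon$, centered in $T$, that cover $T$. If $X$ is centered Gaussian and $E(X(s)-X(t))^2\le\rho^2(s,t)$, then Dudley's inequality states that
$$E\sup_{\rho(s,t)\le r}|X(s)-X(t)|\le C\int_0^r\sqrt{\log N(\varepsilon,T,\rho)}\,d\varepsilon.\tag{1.3}$$
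If $E(X(s)-X(t))^2=\rho^2(s,t)$, Sudakov's inequality states that $\varepsilon\sqrt{\log N(\varepsilon,T,\rho)}\le CE\sup_tX(t)$. Both can be found in [18]. By Haussler's theorem [12], a class of VC dimension at most $v$ satisfies, for every probability measure $P$,
$$N(\varepsilon,\mathscr C,L_1(P))\le e(v+1)(2e/\varepsilon)^v,\qquad0<\varepsilon\le1.\tag{1.4}$$

Section 2 contains the coupling inequalities, the main theorem and its consequence for triangular arrays. Section 3 shows that half-planes with bounded slopes already attain the exponent $1/4$, and that for general uniform Donsker classes the modulus can tend to zero arbitrarily slowly.

All index sets are countable, so that suprema are measurable. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2. Results and proofs

We begin with two lemmas in $\mathbb R^N$. In both, $X$ and $Y$ are centered Gaussian vectors whose covariance matrices $\Phi$ and $\Psi$ satisfy
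$$\max_{i,j}|\Phi_{ij}-\Psi_{ij}|\le\delta,\qquad\delta>0.\tag{2.1}$$
The first lemma lets us favor the coordinates that come early in any given order.

**2.1. Lemma.** *There is a jointly Gaussian coupling with $E(X_k-Y_k)^2\le6\delta\sqrt k$ for all $k\le N$.*

**Proof.** Let $\Delta=\Phi-\Psi$. Define $r_j\in\mathbb R^N$ by $r_j(k)=\Delta_{jk}$ for $k>j$, $r_j(j)=\Delta_{jj}/2$ and $r_j(k)=0$ for $k<j$. With $\{e_j\}$ the standard basis and $\alpha_j^2=\delta\sqrt j$, put
$$u_j^\pm=\frac{\alpha_je_j\pm r_j/\alpha_j}{\sqrt2},\qquad A^\pm=\sum_ju_j^\pm(u_j^\pm)^T.$$
Then $A^+-A^-=\sum_j(e_jr_j^T+r_je_j^T)=\Delta$, and
$$A^+_{kk}+A^-_{kk}=\alpha_k^2+\sum_{j\le k}\frac{r_j(k)^2}{\alpha_j^2}\le\delta\sqrt k+\delta\sum_{j\le k}j^{-1/2}\le3\delta\sqrt k.$$
The $N\times2N$ matrices $M_1=[\Phi^{1/2},(A^-)^{1/2}]$ and $M_2=[\Psi^{1/2},(A^+)^{1/2}]$ satisfy $M_1M_1^T=M_2M_2^T$. Hence $M_1=M_2O$ for some orthogonal $O$. For a standard Gaussian vector $g$ in $\mathbb R^{2N}$, the identity $M_1g=M_2(Og)$ reads $X+Z^-=Y+Z^+$. Here the four vectors are jointly Gaussian and $Z^\pm$ has covariance $A^\pm$. So $E(X_k-Y_k)^2\le2(A^+_{kk}+A^-_{kk})$. □

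Next we build $X$ and $Y$ from many small increments, and choose the order again before each increment.

**2.2. Lemma.** *Partition $\{1,\dots,N\}$ into nonempty sets $I_0,\dots,I_L$. Suppose that $\Phi_{ii},\Psi_{ii}\le\sigma_i^2$ with $\sigma_i>0$. Let $t_i\ge0$ and $m_l,\theta_l>0$ satisfy*
$$\sum_{i\in I_l}\exp(-t_i^2/8\sigma_i^2)\le m_l,\qquad\sum_l\theta_l\le1.$$
*Then there is a coupling such that*
$$E\sum_l\max_{i\in I_l}(X_i-Y_i-t_i)_+\le9\,\delta^{1/2}\sum_l(m_l/\theta_l)^{1/4}.$$

**Proof.** Put $b_l=\delta^{1/2}(m_l/\theta_l)^{1/4}$ and $a_l=3b_l$. Define
$$\varphi_l(x)=\frac{a_l}{m_l}\Big(\tan\frac x{a_l}-\frac x{a_l}\Big),\qquad0\le x<\frac{\pi a_l}2,$$
with $\varphi_l=0$ to the left of this interval and $\varphi_l=\infty$ to the right. On $(-\infty,\pi a_l/2)$ this function is nondecreasing, convex and $C^2$, and
$$\varphi_l'(x)=\frac{\tan^2(x_+/a_l)}{m_l},\qquad\varphi_l''=\frac2{a_l}\sqrt{m_l\varphi_l'}\,\Big(\frac1{m_l}+\varphi_l'\Big).\tag{2.2}$$
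For $z\in\mathbb R^N$ let
$$V_l(z)=\min_{u\ge0}\Big\{u+\sum_{i\in I_l}\varphi_l(z_i-t_i-u)\Big\},\qquad V=\sum_lV_l.$$
Then $V(0)=0$, each $V_l$ is 1-Lipschitz for the sup norm, and
$$\max_{i\in I_l}(z_i-t_i)_+\le V_l(z)+\pi a_l/2.\tag{2.3}$$

Fix $z$ and let $u_l$ be the least minimizer in $V_l(z)$. For $i\in I_l$, let $p_i$ and $p_i'$ be the values of $\varphi_l'$ and $\varphi_l''$ at $z_i-t_i-u_l$. The right derivative in $u$ at $u_l$ is nonnegative, so $\sum_{i\in I_l}p_i\le1$. Also, $p_i>0$ implies $z_i>t_i$.

There is a constant $\kappa$, depending on the data of the lemma but not on $z$, such that
$$V(z+w)\le V(z)+\sum_ip_iw_i+\frac12\sum_ip_i'w_i^2+\kappa\|w\|_\infty^3,\qquad w\in\mathbb R^N.\tag{2.4}$$
Indeed, $p_i\le1$ forces $z_i-t_i-u_l\le a_l\arctan\sqrt{m_l}$, and $\varphi_l''$ is Lipschitz on a slightly larger half-line. So for $w$ in a fixed neighborhood of 0, (2.4) follows by keeping each $u_l$ fixed and using Taylor's formula. Outside that neighborhood it follows from the Lipschitz property, after increasing $\kappa$.

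Order all $N$ coordinates by decreasing value of $\theta_lp_i$, where $i\in I_l$, breaking ties by index. These numbers sum to at most 1. Hence a coordinate with $p_i>0$ has position at most $1/(\theta_lp_i)$. Let $\Gamma_z$ be the coupling that Lemma 2.1 provides for this order, and let $\xi$ be the difference of its two components. Then $E\xi_i^2\le6\delta(\theta_lp_i)^{-1/2}$ when $p_i>0$, and $p_i'=0$ otherwise. By (2.2),
$$\frac12\sum_{i\in I_l}p_i'E\xi_i^2\le\frac{6\delta}{a_l}\sqrt{\frac{m_l}{\theta_l}}\sum_{i\in I_l:\,p_i>0}\Big(\frac1{m_l}+p_i\Big)\le2b_l\Big(\frac{n_l(z)}{m_l}+1\Big),\tag{2.5}$$
where $n_l(z)=\#\{i\in I_l:z_i>t_i\}$.

Fix an integer $K$ and put $D_0=0$. At step $k\le K$, given the past, draw $(X^{(k)},Y^{(k)})$ from $\Gamma_{D_{k-1}}$ and set
$$D_k=D_{k-1}+K^{-1/2}(X^{(k)}-Y^{(k)}).$$
The conditional law of $X^{(k)}$ is always $N(0,\Phi)$, so the $X^{(k)}$ are i.i.d. The same is true of the $Y^{(k)}$. Therefore $K^{-1/2}\sum_kX^{(k)}$ and $K^{-1/2}\sum_kY^{(k)}$ form a coupling of $X$ and $Y$, with difference $D_K$.

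The $i$th coordinate of $D_k$ has conditionally centered Gaussian increments of variance at most $4\sigma_i^2/K$. It therefore exceeds $t_i$ with probability at most $\exp(-t_i^2/8\sigma_i^2)$, and $En_l(D_k)\le m_l$ for all $k$. Summing (2.4) and (2.5) over the steps gives
$$EV(D_K)\le4\sum_lb_l+O(K^{-1/2}).$$
Since $4+3\pi/2<9$, (2.3) yields the result for large $K$. □

**2.3. Corollary.** *The supremum of $W(X,Y)$ over all pairs of centered Gaussian vectors in $\mathbb R^N$ satisfying (2.1) lies between $\frac13\delta^{1/2}N^{1/4}$ and $11\,\delta^{1/2}N^{1/4}$.*

**Proof.** For the upper bound, apply Lemma 2.2 to $(X,-X)$ and $(Y,-Y)$ with a single group, $t_i=0$, $m_0=2N$ and $\theta_0=1$.

For the lower bound, let $M\in(N/2,N]$ be a power of 2, and let $H$ be a symmetric Hadamard matrix of order $M$. Take $\Phi,\Psi=\frac\delta2(\sqrt M\,I\pm H)$, padded with zeros. These are $\delta\sqrt M$ times two complementary orthogonal projections of $\mathbb R^M$. One of them, say the first, has rank at least $M/2$. Under any coupling $X$ is orthogonal to $Y$, so
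$$E\|X-Y\|_\infty\ge M^{-1/2}E\|X\|_2\ge\pi^{-1/2}\delta^{1/2}M^{1/4}.\qquad\square$$

For processes, Lemma 2.2 gives an entropy bound in which the covering numbers are divided by a free parameter.

**2.4. Theorem.** *Let $X,Y$ be centered Gaussian processes on a countable set $T$ whose covariances differ by at most $\delta$ everywhere. Let $\rho$ be a pseudo-distance dominating the $L_2$ distances of both processes, and write $N(\varepsilon)=N(\varepsilon,T,\rho)$. Then, for all $m\ge1$,*
$$W(X,Y)\le C\Big(\delta^{1/2}m^{1/4}+\int_0^\infty\sqrt{\log_+\frac{N(\varepsilon)}m}\,d\varepsilon\Big).\tag{2.6}$$
*If $N(r)\le m$, then also*
$$W_g(X,Y)\le C\Big(\delta^{1/2}m^{1/4}\sqrt{\log2m}+\int_0^r\sqrt{\log N(\varepsilon)}\,d\varepsilon\Big).\tag{2.7}$$

**Proof.** We may assume that the integral $J$ in (2.6) is finite. Take $r_0>J$. Then $N(r_0)\le3m$, since otherwise the integrand would exceed 1 on $(0,r_0)$. Let $r_l=2^{-l}r_0$ and let $T_l$ be an $r_l$-net of least cardinality. For $l\ge1$ and $t\in T_l$, choose $t'\in T_{l-1}$ with $\rho(t,t')\le r_{l-1}$.

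Fix $L$. Form a vector whose group $I_0$ consists of the variables $\pm X(t)$, $t\in T_0$, and whose group $I_l$, $1\le l\le L$, consists of the variables $\pm(X(t)-X(t'))$, $t\in T_l$. Form the same vector from $Y$. Their covariances differ by at most $4\delta$. On $I_0$ use the threshold 0. On $I_l$, $l\ge1$, use $\sigma_i=r_{l-1}$ and the threshold
$$s_l=r_{l-1}\sqrt{8\big(l\log32+\log_+(N(r_l)/m)\big)}.$$
Lemma 2.2 applies with $m_l=6m\,32^{-l}$ and $\theta_l=2^{-l-1}$, for which $(m_l/\theta_l)^{1/4}=(12m)^{1/4}2^{-l}$. Summing along the chain from a point of $T_L$ to $T_0$, we get a coupling with
$$E\max_{T_L}|X-Y|\le\sum_{l\ge1}s_l+C\delta^{1/2}m^{1/4}\le C(r_0+J+\delta^{1/2}m^{1/4}).$$
Extend it to the whole processes by means of their conditional laws given the two vectors. By (1.3), the cost of passing from $T_L$ to $T$ tends to zero as $L\to\infty$. Letting $r_0\downarrow J$ proves (2.6).

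For (2.7), apply Lemma 2.1 on an $r$-net with at most $m$ points. The differences there are Gaussian with variance at most $6\delta\sqrt m$, so the expected maximum of their absolute values is bounded by the first term. Extend $X$ and $Y$ conditionally independently, which keeps the coupling Gaussian, and use (1.3). □

We can now prove the main theorem.

**2.5. Theorem.** *Let $v\ge2$ be an integer.*

(a) *Every countable class $\mathscr C$ of measurable sets with VC dimension at most $v$ satisfies, for $0<\delta\le1$,*
$$\begin{aligned}\omega_{\mathscr C}(\delta)&\le C\sqrt v\,\delta^{1/(v+2)},\\ \omega^{BL}_{\mathscr C}(\delta)&\le C\big(1\wedge\sqrt v\,\delta^{1/(v+2)}\big),\\ \omega^g_{\mathscr C}(\delta)&\le C\sqrt{v+\log(1/\delta)}\;\delta^{1/(v+2)}.\end{aligned}$$

(b) *There is a countable class $\mathscr C_v$ of subsets of a countable set, with VC dimension at most $v$, for which the three reverse inequalities hold, with $c$ in place of $C$, for all $0<\delta\le1$.*

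**Proof.** The argument consists of five claims.

**Claim 1.** Part (a) holds.

**Proof of Claim 1.** Given $P$ and $Q$, let $\rho^2(A,A')=(P+Q)(A\triangle A')$. By (1.4), $N(\varepsilon)\le(8/\varepsilon)^{2v}$ for $\varepsilon\le8$, and $N(\varepsilon)=1$ for larger $\varepsilon$. Take
$$r=8\delta^{1/(v+2)},\qquad m=(8/r)^{2v}=\delta^{-2v/(v+2)}.$$
Then $\delta^{1/2}m^{1/4}=\delta^{1/(v+2)}$ and $\log m\le2\log(1/\delta)$. The integral in (2.6) is at most $\int_0^r\sqrt{2v\log(r/\varepsilon)}\,d\varepsilon\le r\sqrt{2v}$. The integral in (2.7) is at most $r(\sqrt{2v}+\sqrt{\log m})$. Theorem 2.4, applied with $4\delta$, proves the claim.

We now describe the class in (b). Put $d=v-1$. For $k\ge2$ let
$$q=3^k,\qquad\tau=q/3,\qquad\mathbb Z_q=\mathbb Z/q\mathbb Z,\qquad\chi(t)=e^{2\pi it/q},$$
and write $\langle a,x\rangle=\sum_ia_ix_i\in\mathbb Z_q$. Define
$$B_j=\{x\in\mathbb Z_q^d:\ x\equiv e_j\bmod3\},\qquad S_k=\bigcup_{j=1}^dB_j\times\mathbb Z_q.$$
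Thus $|B_j|=\tau^d$. Let $\mathscr C_{v,k}$ consist of the graphs
$$A_{a,b}=\{(x,y)\in S_k:\ y=\langle a,x\rangle+b\},\qquad a\in\mathbb Z_q^d,\ b\in\mathbb Z_q.$$
Let $S$ be the disjoint union of the $S_k$, and let $\mathscr C_v=\bigcup_k\mathscr C_{v,k}$. Finally, let $U_k$ be the uniform distribution on $S_k$, and put
$$h(x)=\operatorname{Re}\chi(\langle x,x\rangle),\qquad dQ_k=(1+h(x))\,dU_k.$$

**Claim 2.** The VC dimension of $\mathscr C_v$ is at most $v$.

**Proof of Claim 2.** Suppose that $d+2$ points $(x_i,y_i)$, $0\le i\le d+1$, are shattered. Then they all lie in one graph, in some $S_k$. Lift the $d+1$ vectors $x_i-x_0$ to $\mathbb Z^d$. They satisfy an integer linear relation whose coefficients have greatest common divisor 1. One coefficient, say the $j$th, is then invertible modulo $q$. So the value of an affine function at $x_j$ is determined by its values at the other $x_i$. Every graph containing the other $d+1$ points therefore contains $(x_j,y_j)$, a contradiction.

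**Claim 3.** On each $B_j$, the mean of $h$ is 0 and the mean of $h^2$ is $1/2$. In particular $Q_k$ is a probability measure. Moreover,
$$\|Q_k-U_k\|_{\mathscr G}\le(9/q)^{(v+2)/2}.\tag{2.8}$$

**Proof of Claim 3.** For $s\in\{1,2\}$, consider
$$\Sigma=\sum_{x\in B_j,\ \langle a,x\rangle=b}\chi(s\langle x,x\rangle).$$

Suppose first that $a\not\equiv\pm e_j\bmod3$. Then some $w$ has $\langle a,w\rangle\equiv0$ and $w_j\equiv1\bmod3$. Since $3\mid\tau$ and $\tau^2=0$ in $\mathbb Z_q$, translation by $\tau w$ preserves the range of summation and adds $2\tau$ to $\langle x,x\rangle$. Hence $\Sigma=\chi(2s\tau)\Sigma$, and $\Sigma=0$. The case $a=0$, $b=0$ gives the two means.

Suppose next that $a\equiv\pm e_j\bmod3$, so that $a_j$ and $\langle a,a\rangle$ are invertible. The range of summation is empty or is a coset of
$$K=\{u\in3\mathbb Z_q^d:\ \langle a,u\rangle=0\},\qquad|K|=\tau^{d-1}.$$
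Expanding the square and summing characters over $K$ gives $|\Sigma|^2\le|K||K_0|$, where $K_0$ is the set of $u\in K$ orthogonal to all of $K$. Test $u\in K_0$ against the vectors $3(a_je_i-a_ie_j)\in K$. This gives $3a_ju=3u_ja$. Pairing with $a$ gives $3u_j\langle a,a\rangle=0$, so $3u_j=0$ and then $3u=0$. Hence $|K_0|\le3^{d-1}$ and $|\Sigma|\le q^{(d-1)/2}$.

Both measures give mass $1/q$ to each graph in $S_k$. The set $A_{a,b}\cap A_{a',b'}$ has exactly one point above each $x\in\bigcup_jB_j$ with $\langle a-a',x\rangle=b'-b$, and no other points. By (1.2),
$$\|Q_k-U_k\|_{\mathscr G}\le\frac{2d\,q^{(d-1)/2}}{d\tau^dq}=2\cdot3^dq^{-(d+3)/2}.$$
Since $d+3=v+2$, this implies (2.8).

The next claim is stated in a form that also covers empirical processes.

**Claim 4.** Let $P,Q$ be probability measures on $S$ whose restrictions to $S_k$ are $wU_k$ and $wQ_k$, where $0<w\le1$, and let $n\ge dq/w$. Let $\mu$ be $G_P$ or $\nu_n^P$, and let $\mu'$ be $G_Q$ or $\nu_n^Q$. Under every coupling,
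$$\Pr\Big\{\|\mu-\mu'\|_{\mathscr C_{v,k}}\ge c\sqrt{wd/q}\Big\}\ge c.\tag{2.9}$$

**Proof of Claim 4.** Each of $\mu,\mu'$ is a random signed measure on the finite set $S_k$. A coupling of their values on $\mathscr C_{v,k}$ extends, through conditional laws, to a coupling of these measures. Put $D=\mu-\mu'$.

Let $A^j_{a,b}=A_{a,b}\cap(B_j\times\mathbb Z_q)$. For a signed measure $\lambda$ on $S_k$, define
$$\nabla_j\lambda(a,b)=\lambda(A^j_{a,b+\tau})-\lambda(A^j_{a,b}).$$
If $I\subset\{1,\dots,d\}$ and $x\in B_j$, then $\langle\tau1_I,x\rangle$ equals $\tau$ for $j\in I$ and 0 otherwise. Hence
$$\lambda(A_{a+\tau1_I,b})-\lambda(A_{a,b})=\sum_{j\in I}\nabla_j\lambda(a,b).$$
Apply this to the set of indices where $\nabla_j\lambda(a,b)>0$ and to its complement, and subtract. We obtain
$$\sum_j|\nabla_j\lambda(a,b)|\le2\|\lambda\|_{\mathscr C_{v,k}}.\tag{2.10}$$

Write $\hat\lambda(x,\eta)=\sum_y\lambda(x,y)\chi(-\eta y)$. By Fourier inversion,
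$$\nabla_j\lambda(a,b)=\frac1q\sum_{x\in B_j}\sum_{\eta\in\mathbb Z_q}(\chi(\eta\tau)-1)\,\hat\lambda(x,\eta)\,\chi(\langle a,\eta x\rangle+\eta b).\tag{2.11}$$
The factor $\chi(\eta\tau)-1$ vanishes when $3\mid\eta$ and has modulus $\sqrt3$ otherwise. For $3\nmid\eta$, distinct pairs $(x,\eta)$ give distinct characters of $(a,b)$. So, averaging over $(a,b)$,
$$\operatorname{Ave}|\nabla_j\lambda|^2=\frac3{q^2}\sum_{x\in B_j}\sum_{3\nmid\eta}|\hat\lambda(x,\eta)|^2.\tag{2.12}$$

Under both $U_k$ and $Q_k$, the coordinate $y$ is uniform given $x$. For $\eta\ne0$ the function defining $\hat\lambda(x,\eta)$ is thus centered, and
$$E|\hat\mu(x,\eta)|^2=\frac w{d\tau^d},\qquad E|\hat\mu'(x,\eta)|^2=\frac{w(1+h(x))}{d\tau^d}.$$
The triangle inequality in $L_2$ and the bound $(\sqrt{1+h}-1)^2\ge h^2/6$ give $E|\hat D(x,\eta)|^2\ge wh(x)^2/(6d\tau^d)$. Put $\sigma^2=w/(dq)$, and let $(a,b)$ be uniformly distributed and independent of $D$. By (2.12) and Claim 3,
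$$E|\nabla_jD(a,b)|^2\ge\sigma^2/6.\tag{2.13}$$

The sets $A^j_{a,b+\tau}$ and $A^j_{a,b}$ are disjoint, and each has mass $\sigma^2$ under both $P$ and $Q$. Thus $\nabla_j\mu(a,b)$ and $\nabla_j\mu'(a,b)$ have fourth moments at most $12\sigma^4+2\sigma^2/n\le16\sigma^4$. It follows that $\|\nabla_jD(a,b)\|_4\le4\sigma$. Together with (2.13), Hölder's inequality gives $E|\nabla_jD(a,b)|\ge c\sigma$.

The variable $\sum_j|\nabla_jD(a,b)|$ therefore has mean at least $cd\sigma$ and $L_2$ norm at most $4d\sigma$. Since $d\sigma=\sqrt{wd/q}$, the Paley–Zygmund inequality and (2.10) prove (2.9).

**Claim 5.** $W_g(G_{U_k},G_{Q_k})\ge c\sqrt{v(\log q)/q}$.

**Proof of Claim 5.** Keep the preceding notation, with $w=1$ and a jointly Gaussian coupling. The process
$$\zeta(a,b)=D(A_{a,b+\tau})-D(A_{a,b})=\sum_j\nabla_jD(a,b)$$
is Gaussian. Regard it as a random element of $L_2(\mathbb Z_q^{d+1})$, with the uniform probability measure. Different $j$ contribute different characters in (2.11). So, by (2.13), the covariance operator of $\zeta$ has trace at least $1/(6q)$.

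By (2.12), the map $\lambda\mapsto\sum_j\nabla_j\lambda$ from $\ell_2(S_k)$ to this space has squared norm at most $3/q$. On $\ell_2(S_k)$, the covariances of $\mu$ and $\mu'$ have norms at most $1/|S_k|$ and $2/|S_k|$, so that of $D$ has norm at most $6/|S_k|$. Hence the covariance operator of $\zeta$ has norm at most $18/(q|S_k|)$.

Suppose that the random variables $\zeta(a,b)$ are covered by $M$ balls of $L_2$ radius $(12q)^{-1/2}$. Projecting each variable onto the span of the centers gives
$$\frac1{6q}\le\operatorname{Ave}E\zeta(a,b)^2\le\frac1{12q}+\frac{18M}{q|S_k|}.$$
So $M\ge|S_k|/216$, and Sudakov's inequality yields $E\|D\|_{\mathscr C_{v,k}}\ge c\sqrt{\log_+(|S_k|/216)/q}$. By Claim 4 this expectation is also at least $c/\sqrt q$. Hence it is at least $c\sqrt{(\log|S_k|)/q}$. Since $\tau\ge\sqrt q$, we have $\log|S_k|\ge(v/2)\log q$, and the claim follows.

To finish the proof, given $0<\delta\le1$, choose $q=3^k$ with
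$$9\delta^{-2/(v+2)}\le q<27\delta^{-2/(v+2)}.\tag{2.14}$$
Then $k\ge2$, and $\|Q_k-U_k\|_{\mathscr G}\le\delta$ by (2.8). Claim 4 with $w=1$, together with (1.1), gives the first two lower bounds. Claim 5 gives the third, because $v\log q\ge v+\log(1/\delta)$. □

The exponent cannot be improved in the setting of [11], Corollary 2.7, either, where the limit measure is fixed and the process is the empirical one.

**2.6. Corollary.** *Let $v\ge2$ and take $\mathscr C_v$ as index class. There is a probability measure $R_0$ with the following property. Whenever $1/n\le\delta_n\le1$ and $\delta_n\to0$, there are probability measures $R_n$ with $\|R_n-R_0\|_{\mathscr G}\le\delta_n$ such that, for all large $n$,*
$$d_{BL}\big(\nu_n^{R_n},G_{R_0}\big)\ge\frac{c\,\delta_n^{1/(v+2)}}{\log(1/\delta_n)}.$$
*The same bound holds with $\nu_n^{R_0}$ in place of $G_{R_0}$.*

**Proof.** Let $w_k=1/(k(k-1))$ and $R_0=\sum_{k\ge2}w_kU_k$. Choose $k=k(n)$ by (2.14) with $\delta=\delta_n$, and put $R_n=R_0+w_k(Q_k-U_k)$. For large $n$ we have $k\le C\log(1/\delta_n)$ and $q<27\sqrt n$, so $n\ge dq/w_k$. Now apply (2.8), (2.9) and (1.1). □

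Thus a resampling distribution within $n^{-1/2}$ of the truth in $\|\cdot\|_{\mathscr G}$ may reproduce the law of the empirical process with an error as large as $cn^{-1/(2v+4)}/\log n$. This limits what can be deduced from closeness in $\|\cdot\|_{\mathscr G}$ alone. A particular scheme, such as Efron's bootstrap or the procedures of Beran and Millar [4], may do better.

## 3. Some classes with a large modulus

The exponent in Theorem 2.5 is not peculiar to arithmetic constructions. For $v=2$ it occurs for half-planes, at the uniform distribution. The example uses an oscillation that lines in a restricted range of directions cannot detect, a phenomenon familiar from limited-angle tomography.

**3.1. Proposition.** *Let $P$ be uniform on $[0,1]\times[0,2]$. Let $\mathscr C$ consist of the half-planes $H_{a,b}=\{y\le ax+b\}$ with rational $a,b\in[0,1]$. Then, for $0<\delta\le1$,*
$$c\,\delta^{1/4}\le\sup_{Q:\,\|Q-P\|_{\mathscr G}\le\delta}W(G_P,G_Q)\le C\delta^{1/4}.$$

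**Proof.** The class has VC dimension at most 2, so Theorem 2.5 gives the upper bound.

Let $r=\lceil\delta^{-1/2}\rceil$ and $dQ=(1-\cos2\pi rx)\,dP$. Affine functions are orthogonal to $\cos2\pi rx$ on $[0,1]$, so $P=Q$ on $\mathscr C$. Integration by parts gives
$$\Big|\int_0^1(\alpha x+\alpha')_+\cos2\pi rx\,dx\Big|\le\frac{2|\alpha|}{(2\pi r)^2}.$$
Since $\min(s,t)=s-(s-t)_+$, it follows from (1.2) that $\|Q-P\|_{\mathscr G}\le r^{-2}\le\delta$. Both bridges extend continuously to $(a,b)\in[0,1]^2$.

Fix a smooth function $\beta\ge0$, not identically zero, with support in $(0,1)$. Let $M$ be a large integer, to be chosen independently of $r$. Consider the $Mr^2$ distinct pairs of integers $(\eta,k)$ with $Mr\le\eta<2Mr$ and $k=\lfloor\eta j/r\rfloor$ for some $j\in\{0,\dots,r-1\}$. For $z\in C([0,1]^2)$ set
$$\psi_{\eta,k}(a,b)=\beta(a)\beta(b)e^{2\pi i(ka+\eta b)},\qquad\Lambda(z)^2=\sum_{(\eta,k)}\Big|\iint z\,\partial_b\psi_{\eta,k}\,da\,db\Big|^2.$$
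By Bessel's inequality, the seminorm $\Lambda$ satisfies $\Lambda(z)\le CMr\|z\|_\infty$.

For either bridge $G$, we have $\iint G(H_{a,b})\,\partial_b\psi_{\eta,k}\,da\,db=G(f_{\eta,k})$, where
$$f_{\eta,k}(x,y)=-e^{2\pi i\eta y}\int_0^1\beta(a)\beta(y-ax)e^{2\pi i(k-\eta x)a}\,da.$$
Two integrations by parts give $|f_{\eta,k}|\le C(1+|k-\eta x|)^{-2}$, so $|Pf_{\eta,k}|\le C/\eta$. When $|k-\eta x|\le1/6$, the last exponential has real part at least $1/2$, and hence $\int_0^2|f_{\eta,k}|\,dy\ge\frac12(\int\beta)^2$. It follows that $P|f_{\eta,k}|^2\ge c/\eta$. For large $M$ we conclude that $E|G_P(f_{\eta,k})|^2\ge c/\eta$.

On the other hand,
$$1-\cos2\pi rx\le Cr^2(x-j/r)^2\le CM^{-2}(1+|k-\eta x|)^2,$$
so $E|G_Q(f_{\eta,k})|^2\le C/(M^2\eta)$. Summing over the pairs,
$$E\Lambda(G_P)^2\ge cr,\qquad E\Lambda(G_Q)^2\le Cr/M^2.$$
The $L_1$ and $L_2$ norms of a seminorm of a Gaussian vector are comparable. So for a sufficiently large absolute constant $M$, we have $E\Lambda(G_P)-E\Lambda(G_Q)\ge c\sqrt r$. Dividing by $CMr$ gives $W(G_P,G_Q)\ge cr^{-1/2}\ge c\delta^{1/4}$. □

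The restriction on the slopes is used in this proof. We do not determine the exponent for the class of all half-planes.

When the covering numbers grow faster than polynomially, Theorem 2.4 gives the following.

**3.2. Proposition.** *Let $\mathscr F$ be a countable class of functions bounded by 1. Suppose that $\log N(\varepsilon,\mathscr F,L_2(P))\le K\varepsilon^{-\gamma}$ for all $P$ and all $\varepsilon>0$, where $0<\gamma<2$. Then*
$$\omega_{\mathscr F}(\delta)\le C(K,\gamma)\,(\log(1/\delta))^{1/2-1/\gamma},\qquad0<\delta\le1/2.$$

**Proof.** Use (2.6) with $m=1/\delta$ and $\rho$ the distance of $L_2(P+Q)$. The first term is at most $C\delta^{1/4}$. The integrand is at most $(2K)^{1/2}\varepsilon^{-\gamma/2}$, and it vanishes for $\varepsilon\ge(2K/\log m)^{1/\gamma}$. □

This bound is attained, and the uniform Donsker property by itself implies no rate.

**3.3. Example.** Let $1\ge\alpha_d\downarrow0$. Place the finite classes $\mathscr C_{d+1,3}$, $d\ge1$, on disjoint sets, and let
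$$\mathscr F=\{\alpha_dd^{-1/2}1_A:\ A\in\mathscr C_{d+1,3},\ d\ge1\}.$$
The $d$th block has at most $27^{d+1}$ members. If the functions are listed block by block, then $\|f_j\|_\infty=o((\log j)^{-1/2})$. By [11], Proposition 3.2, every such sequence is a uniform Donsker class. However, (2.8) and (2.9) with $q=27$ give
$$\omega_{\mathscr F}\big(3^{-(d+3)/2}\big)\ge\omega^{BL}_{\mathscr F}\big(3^{-(d+3)/2}\big)\ge c\,\alpha_d.$$
So the modulus of a uniform Donsker class can tend to zero as slowly as desired.

Now take $\alpha_d=d^{1/2-1/\gamma}$ with $0<\gamma<2$. All blocks with $d\ge\varepsilon^{-\gamma}$ lie in a single ball of radius $\varepsilon$ for the sup norm. Hence $\mathscr F$ satisfies the hypothesis of Proposition 3.2 with an absolute constant $K$. The last display then shows that its modulus has exactly the order $(\log(1/\delta))^{1/2-1/\gamma}$.
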